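\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nbr}{\mathrm{Nbr}}
\newcommand{\Sparsify}{\textsc{Sparsify}}
\newcommand{\Shatter}{\textsc{Shatter}}

\title{Sample-and-Gather Simplified: A Short Proof of the\\
Ruling Set Bounds in the Low-Memory MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-memory Massively Parallel Computation (MPC) model, each machine holds
$O(n^\eps)$ words for a constant $0<\eps<1$. Kothapalli, Pai, and Pemmaraju
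(FSTTCS 2020) showed that in this model a $\beta$-ruling set, $\beta\ge2$, of a
graph with $n$ nodes, $m$ edges and maximum degree $\Delta$ can be computed with
high probability in $O(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$
rounds, using $\tO(m+n^{1+\eps})$ total memory. With near-linear total memory they
obtained the weaker exponent $1/(2\beta)$. Their proof develops two simulation
theorems and imports the analysis of a sparsified maximal independent set (MIS)
algorithm.

We give a shorter proof in which one algorithm yields both bounds. It attains the
better exponent with only $\tO(m+n)$ total memory. In particular, it finds a
2-ruling set with high probability in $O(\log^{1/6}\Delta\cdot\log\log n)$ rounds
with near-linear total memory, where the earlier exponent was $1/4$.

The main ingredient is a beeping MIS process whose whole analysis is one
supermartingale. The only algorithms used as black boxes are standard MPC
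primitives and deterministic network decomposition.
\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation (MPC)} model \cite{KSV10} describes a
cluster of machines, each with $S$ words of memory. In a round, a machine computes
locally and then sends and receives at most $S$ words. The \emph{total memory} is
$S$ times the number of machines. For an input graph with $n$ nodes, $m$ edges and
maximum degree $\Delta$, three ranges of $S$ are usually distinguished.
\begin{itemize}
\item \textbf{Strongly superlinear memory ($S=n^{1+\eps}$).} A maximal
independent set (MIS) can be found in $O(1)$ rounds \cite{HLL18}.
\item \textbf{Near-linear memory ($S=\tO(n)$).} An MIS can be found in
$O(\log\log\Delta)$ rounds \cite{GGKMR18}.
\item \textbf{Strongly sublinear memory ($S=O(n^\eps)$, $0<\eps<1$).} Ghaffari
and Uitto \cite{GU19} find an MIS in
$O(\sqrt{\log\Delta}\log\log\Delta+\sqrt{\log\log n})$ rounds. This is the
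\emph{low-memory} model, and it is the subject of this paper.
\end{itemize}

A \emph{$\beta$-ruling set} is an independent set that comes within distance
$\beta$ of every node, so a 1-ruling set is an MIS. Fix an integer $\beta\ge2$,
which may depend on $n$, and put
\[
\gamma=\frac1{2^{\beta+1}-2}.
\]
The main theorem of Kothapalli, Pai, and Pemmaraju \cite{KPP20} says that a
$\beta$-ruling set can be computed with high probability (whp) in the low-memory
model within either of the following bounds:
\begin{itemize}
\item[(i)] $O(\eps^{-1}\beta\log^\gamma\Delta\cdot\log\log n)$ rounds and
$\tO(m+n^{1+\eps})$ total memory;
\item[(ii)] $O\big(\beta(\log^{1/(2\beta)}\Delta\cdot\log\log\Delta+
\sqrt{\log\log n})\log\log\Delta\big)$ rounds and $\tO(m)$ total memory.
For $\beta=2$ the number of rounds is
$O\big((\log^{1/4}\Delta+\sqrt{\log\log n})\log\log\Delta\big)$.
\end{itemize}
Their proof defines three classes of distributed algorithms (state-congested,
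$\alpha$-sparse and degree-ordered) and proves a simulation theorem for each
memory bound. It then applies these theorems to a sparsification procedure and to
an MIS algorithm. The analysis of the latter, and its version for linear total
memory, are taken from \cite{Gha17,GU19}. The paper ends by asking whether the gap
between (i) and (ii) is inherent. This suggests the following question.
\begin{quote}
\emph{Is there one algorithm, with a short and direct analysis, that has the speed
of (i) and the memory of (ii)?}
\end{quote}

\subsection{Main Results}

We answer this question affirmatively for every constant $0<\eps<1$.
\begin{enumerate}
\item We show (Theorem~\ref{thm:main}) that a $\beta$-ruling set, $\beta\ge2$,
can be computed whp in the low-memory model with $\tO(m+n)$ total memory in
\[
O\Big(\beta\log^\gamma\Delta\cdot\log\log\Delta+
\sqrt{\log\log n}\cdot\log\log\min\{\Delta,\log n\}\Big)
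\]
rounds. The hidden constant depends on $\eps$. The memory is $\tO(m)$ once
isolated nodes are set aside.
\item We deduce both (i) and (ii), including the sharper form of (ii) for
$\beta=2$ (Corollary~\ref{cor:kpp}). For $n$ large in terms of $\eps$, we also
recover the explicit factor $\eps^{-1}$ in (i).
\end{enumerate}

\noindent\textbf{Technical Contributions.}
We keep the outline of \cite{KPP20}: sparsify $\beta-1$ times as in
\cite{KP12,BKP14}, compute an MIS, and compress rounds by sampling ahead and
gathering neighborhoods. The balance of parameters that produces $\gamma$ is also
theirs. The simplification comes from two changes.

The first concerns the MIS algorithm, which is the substantial part of the
argument. In our process a node with too many neighbors that might beep stops
listening for the rest of the phase. Each node therefore depends on a short list
that is known in advance, and the simulation is plain pointer doubling. The
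analysis rests on one observation: a neighbor of $v$ that doubles its beeping
probability could instead have beeped and removed $v$. Hence the expected growth
of the probabilities around a surviving node is at most a constant times the
probability that the node is removed. A potential that is linear in these
probabilities then gives the joint survival bound needed for shattering
(Lemma~\ref{lem:survive}). This replaces the analysis by golden rounds and
super-heavy nodes in \cite{Gha17,GU19}.

The second concerns memory. We stop the first sparsification when the degree bound
has dropped from $D$ to $\sqrt D$. By then at most about $n/D^{1/4}$ nodes have
been sampled, and all further work of that stage takes place on them. Each can
thus use $D^{1/4}$ words, and no separate argument for linear total memory is
needed.

\subsection{Other Related Work}

The rule of halving on a beep and doubling on silence is due to Jeavons, Scott,
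and Xu \cite{JSX16}, and Ghaffari \cite{Gha16,Gha17} developed the local analysis
of such processes. The earlier analysis closest to ours is that of Casteigts,
M\'etivier, Robson, and Zemmari \cite{CMRZ19}. They treat the unsparsified
algorithm with a logarithmic potential, and they too isolate the beep of a single
neighbor. Putting a node to sleep when too many neighbors might beep is an idea
from Ghaffari's local computation algorithm \cite{Gha22}; we use a version with a
single time scale. Deriving shattering \cite{Beck91,BEPS16} from a product of
local supermartingales is the method of Davies-Peck, Ghaffari, Halld\'orsson,
Maus, and Nolin \cite{DGHMN26}. Doubling of neighborhoods goes back to Lenzen and
Wattenhofer \cite{LW10}. The degree thresholds $\Delta^{1/2^j}$ appear in
\cite{GU19,KPP20}, and memory is saved by ignoring unsampled nodes in
\cite{DDLM24}.

Later work on 2-ruling sets in MPC has treated near-linear memory per machine
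\cite{CKPU23}, deterministic algorithms \cite{GP24,JKPS25}, and graphs of low
arboricity \cite{BLMU26}. For general graphs in the low-memory model,
\cite{CDMV26} lists \cite{KPP20} as the fastest randomized algorithm, and
\cite{GP24} lists the exponent $1/4$ as the best for near-linear total memory.

\subsection{Technical Preliminaries}

\textbf{Models.} In the \textsc{Congest} model the nodes of a graph exchange short
messages with their neighbors in synchronous rounds. We use one result about it.

\begin{fact}[{\cite[Theorem 4.1]{GGR21}, building on \cite{RG20}}]\label{fact:det}
On graphs with at most $N$ nodes and $b$-bit identifiers, a deterministic
algorithm with $b$-bit messages computes a network decomposition with $O(\log N)$
colors and weak diameter $O(\log^2N)$ in $O(\log^5N+\log^4N\log^*b)$ rounds.
\end{fact}

Processing the color classes in turn, with each cluster choosing greedily, then
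gives an MIS in $O(\log^3N)$ further rounds with messages of unrestricted size.

\medskip\noindent
\textbf{MPC simulations.} Throughout, $\eps$ is a constant and $n$ is sufficiently
large. The letters $n$ and $m$ always refer to the input graph $G$. A word has
$O(\log n)$ bits, and $\tO$ hides factors polylogarithmic in $n$.

\begin{fact}[\cite{GSZ11}]\label{fact:sort}
On $\mathrm{poly}(n)$ words, sorting, prefix sums and a batch of concurrent
lookups each take $O(1/\eps)$ low-memory MPC rounds whp. The total memory is
near-linear in the size of the input and output.
\end{fact}

Thus $O(1)$ rounds suffice to form an induced subgraph, or to let every node count
or list its neighbors with a given property. We say that a procedure has
\emph{load} $s$ on a node set $X$ if it uses $\tO(s)$ words per node of $X$, in
addition to $\tO(m+n)$ words overall. A load $s=\tO(n^{\eps/4})$ is
\emph{admissible}. In that case the data of a node fit on one machine.

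\medskip\noindent
\textbf{Graph-theoretic notation.} We write $\Nbr(v)$ for the set of neighbors of
$v$, and $\Nbr^+(U)$ for $U$ together with its neighbors. Logarithms have base 2,
and we replace $\Delta$ by $\max\{\Delta,4\}$. ``Whp'' means with probability at
least $1-n^{-c}$ for any prescribed constant $c$. For a constant $C$ that is large
in terms of $c$, put
\[
\Lambda=\lceil C\log n\rceil,\qquad \lambda=\log(4\Lambda)=\Theta(\log\log n).
\]
We use the Chernoff bound in this form: a sum of independent indicators with mean
at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\section{The Gathering Simulation}

In a \emph{list computation} on a node set $X$, every node starts with a label of
$\tO(1)$ words and a fixed list of nodes of $X$. In each round it reads the states
of the nodes on its list and updates its own state deterministically. Random
choices are made beforehand and stored in the labels. The lists need not be
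symmetric.

\begin{lemma}\label{lem:gather}
Let $r\ge1$. Suppose that from each node at most $b$ nodes, itself included, can
be reached by following at most $r$ list entries. If $b^3$ is admissible, the
outputs of an $r$-round list computation can be found in $O(\log2r)$ MPC rounds
with load $b^3$ on $X$. If all lists have length at most $k$, where $k\ge2$, one
may take $b^3=k^{6r}$.
\end{lemma}

\begin{proof}
The \emph{$i$-record} of $v$ consists of the labels and lists of all nodes
reachable from $v$ in at most $i$ steps. For $i\le r$ it has $\tO(b^2)$ words. One
lookup gives the 1-records. By looking up the $i$-records of the at most $b$ nodes
in its own $i$-record, $v$ obtains its $\min\{2i,r\}$-record. After $O(\log2r)$
lookups it has its $r$-record, from which it computes its output locally. (In our
applications this local computation fits in the same space.) The last claim holds
because $1+k+\dots+k^r\le k^{2r}$.
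\end{proof}

\section{Fast Sparsification and MIS Algorithms}

Both algorithms of this section run on an induced subgraph $H$ of $G$ with maximum
degree at most $d$. Each builds a set of nodes. A node is \emph{live} as long as
neither it nor any of its neighbors belongs to that set.

\subsection{Simulating \Sparsify\ in low-memory MPC}

The following is the procedure of Kothapalli and Pemmaraju \cite{KP12}, stopped
after $k$ iterations.

\begin{algo}[$\Sparsify(H,d,f,k)$]
Start with $U=\emptyset$. In iteration $i=1,\dots,k$, \emph{mark} each node
independently with probability $p_i=\min\{1,\Lambda f^i/d\}$, and add to $U$ all
live nodes marked in this iteration. Return $U$.
\end{algo}

\begin{lemma}\label{lem:sparsify}
Let $f\ge4\Lambda$ and $1\le k\le n$. The following hold whp.
\begin{itemize}
\item[(a)] The nodes outside $\Nbr^+(U)$ induce a graph of maximum degree at most
$d/f^k$. If $f^k\ge d$, there are no such nodes.
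\item[(b)] $H[U]$ has maximum degree at most $f^2$.
\item[(c)] If $\ell\ge1$ is an integer and $f^{12\ell^2}$ is admissible, the
algorithm can be run in $\lceil k/\ell\rceil$ phases of $O(\log2\ell)$ MPC rounds
each, with load $f^{12\ell^2}$ on the marked nodes.
\end{itemize}
\end{lemma}

\begin{proof}
A node that enters iteration $i$ with more than $d/f^i$ live neighbors stays live
with probability at most $(1-p_i)^{d/f^i}\le e^{-\Lambda}$. So whp, for every $i$,
the nodes live after iteration $i$ induce a graph of maximum degree at most
$d/f^i$. If $f^k\ge d$ then $p_k=1$. This proves (a).

Condition on the first $i\ge0$ iterations, and suppose this degree bound holds.
Let $X$ be the set of nodes that are now live and are marked in one of the next
$\ell$ iterations. The expected number of neighbors in $X$ of a live node is at
most $(d/f^i)(p_{i+1}+\dots+p_{i+\ell})\le2\Lambda f^\ell$. Hence whp $H[X]$ has
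maximum degree at most $4\Lambda f^\ell\le f^{\ell+1}$. Adjacent nodes of $U$ join
in the same iteration, so the case $\ell=1$ gives (b).

For (c), draw the marks of $\ell$ iterations at once. Only nodes of $X$ can join
$U$ in these iterations, so which of them do is an $\ell$-round list computation
on $H[X]$. Lemma~\ref{lem:gather} performs it with load
$f^{6\ell(\ell+1)}\le f^{12\ell^2}$. At the end of the phase every node checks
whether it has a neighbor in $U$.
\end{proof}

\subsection{Simulating graph shattering in low-memory MPC}

Let $d\ge4$, let $\ell\ge1$ be an integer, and put $K=10\cdot8^\ell$ and
$T=\lceil200\log d\rceil$.

\begin{algo}[$\Shatter(H,d,\ell)$]
Start with $I=\emptyset$ and $p(v)=1$ for all $v$. Perform $T$ steps, grouped into
phases of $\ell$ steps (the last may be shorter). Let $\bar p(v)$ be the value of
$p(v)$ at the start of the current phase. In a step, all nodes, live or not, do
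the following.
\begin{enumerate}
\item Node $v$ draws $x(v)$ uniformly from $(0,1]$. It \emph{beeps} if
$x(v)\le p(v)$, and it is a \emph{candidate} if $x(v)\le2^\ell\bar p(v)$.
\item If $v$ has more than $K$ candidate neighbors, it \emph{overflows}. It is
then \emph{jammed} in this step and in the rest of the phase.
\item Node $v$ is \emph{clear} if it is live, it is not jammed, and no neighbor
beeps. A clear node joins $I$ if it beeps, and doubles $p(v)$ if it does not.
Every node that does not double $p(v)$ halves it.
\end{enumerate}
\end{algo}

The set $I$ is independent. A node with $p(v)=1$ always beeps and so cannot
double. Hence $p(v)$ is always a power of two in $[2^{-T},1]$, and $T$ random bits
suffice for $x(v)$. Within a phase we have
$2^{-\ell}\bar p(v)\le p(v)\le2^\ell\bar p(v)$. In particular, only candidates
beep.

\begin{lemma}\label{lem:phase}
A phase of \Shatter\ can be run in $O(\log2\ell)$ MPC rounds with load
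$2^{O(\ell^2)}$ on the nodes of $H$, provided this load is admissible.
\end{lemma}

\begin{proof}
Draw all random numbers of the phase. They determine the candidates of each step,
and hence all overflows. Let the list of $v$ consist of its neighbors that are
candidates in some step of the phase before the first overflow of $v$. It has at
most $\ell K=2^{O(\ell)}$ entries.

Before its first overflow, $v$ finds every beeping neighbor on its list, and
therefore every neighbor that joins $I$. So it can follow the process with two
reads per step. From its first overflow on, $v$ halves $p(v)$ and does not join
$I$, whatever its neighbors do. Thus $p$ and $I$ are the output of a
$2\ell$-round list computation, to which we apply Lemma~\ref{lem:gather}. At the
end of the phase every node checks whether it has a neighbor in $I$.
\end{proof}

\begin{lemma}\label{lem:survive}
Let $A$ be a set of nodes at pairwise distance at least $5$ in $H$. The
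probability that all nodes of $A$ are live at the end of \Shatter\ is at most
$d^{-12|A|}$.
\end{lemma}

\begin{proof}
Fix a node $v$. In a given step, let $Q$ be the sum of $p(u)$, before doubling,
over the neighbors $u$ of $v$ that double. Define a weight $w$ that starts at $d$
and changes in each step to
\[
w'=w/2+2Q+2^\ell\,\one[v\text{ overflows}].
\]
By induction, $w\ge\sum_{u\in\Nbr(v)}p(u)$. Also $w\ge1$ at the start of a step if
$v$ overflowed earlier in the same phase. Let $h$ count the steps so far in which
$v$ was not clear, and put
\[
Z_v=\one[v\text{ is live}]\cdot1.1^{h}\,(3+w).
\]
We show that $Z_v$ is a supermartingale. Condition on the history before a step,
and assume that $v$ is live. Let $\mathcal S$ be the event that $v$ is still live
after the step, and let $q=1-\Pr[\mathcal S]$. We claim that
\begin{equation}\label{eq:three}
\E[Q\,\one_{\mathcal S}]\le q,\qquad
\Pr[v\text{ overflows}]\le0.1\cdot2^{-\ell}w,\qquad
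\Pr[v\text{ is not clear}]\le1.1\,w .
\end{equation}

For the first bound, fix a neighbor $u$ and all random numbers of the step except
$x(u)$. Suppose that for some value of $x(u)$, node $u$ doubles and $\mathcal S$
holds. Lower $x(u)$ to any value at most $p(u)$. Then $u$ is still clear, so it
joins $I$. No other node becomes clear by this change, so $u$ is the only node of
$\Nbr^+(\{v\})$ that joins. Therefore
\[
p(u)\Pr[u\text{ doubles and }\mathcal S]\le
\Pr[u\text{ is the only node of }\Nbr^+(\{v\})\text{ that joins}].
\]
The events on the right are disjoint for distinct $u$, and each excludes
$\mathcal S$. Summing over $u$ gives the first bound.

The expected number of candidate neighbors of $v$ is at most
$\sum_{u\in\Nbr(v)}2^\ell\bar p(u)\le4^\ell w$, so Markov's inequality gives the
second bound. The third is trivial if $v$ overflowed earlier in the phase, since
then $w\ge1$. Otherwise $v$ fails to be clear only if a neighbor beeps or $v$
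overflows, which has probability at most $w+0.1w$.

By \eqref{eq:three}, the value $Z'_v$ after the step satisfies
\begin{align*}
1.1^{-h}\,\E[Z'_v]
&\le3\Pr[\mathcal S]+0.3\Pr[v\text{ is not clear}]+1.1\,\E[w'\one_{\mathcal S}]\\
&\le3(1-q)+0.33\,w+1.1\,(0.5\,w+2q+0.1\,w)\ \le\ 3+w,
\end{align*}
as required.

Given the history, $Z'_v$ depends only on the numbers drawn in this step within
distance 2 of $v$. So the variables $Z'_v$ for $v\in A$ are conditionally
independent, and $\prod_{v\in A}Z_v$ is a supermartingale too. Each factor starts
at $3+d\le3d$. If $v$ is live at the end, then it doubled in every clear step and
halved in every other step. Thus $2^{T-2h}=p(v)\le1$, which gives $h\ge T/2$ and
$Z_v\ge3\cdot1.1^{T/2}\ge3d^{13}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Finishing off the MIS computation}

\begin{theorem}\label{thm:mis}
There is an absolute constant $c_1$ with the following property. Let $H$ be an
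induced subgraph of $G$ with maximum degree at most $d$, where $d\ge4$, and let
$\ell\ge1$ be an integer. If $s=(d\,2^{\ell^2})^{c_1}$ is admissible, an MIS of
$H$ can be computed whp, with load $s$ on the nodes of $H$, in
\[
O\Big(\Big(1+\frac{\log d}{\ell}\Big)\log2\ell+\log\log d+\log\log\log n\Big)
\]
rounds.
\end{theorem}

\begin{proof}
Run \Shatter\ using Lemma~\ref{lem:phase}, and let $W$ be the set of nodes that
are live at the end. We first show that whp every component of $H[W]$ has fewer
than $N=d^5\Lambda$ nodes.

A ball of radius 4 in $H$ has at most $d^5$ nodes. In a component with at least
$N$ nodes we can therefore choose $\Lambda$ nodes one by one, each after the first
at distance exactly 5 in $H$ from the set already chosen. Such a set is described
by a first node, an ordered rooted tree on $\Lambda$ nodes, and one of at most
$d^5$ choices for each tree edge. So $H$ contains at most
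$n4^\Lambda d^{5\Lambda}\le nd^{7\Lambda}$ such sets. By Lemma~\ref{lem:survive},
the probability that one of them lies in $W$ is at most $nd^{-5\Lambda}$.

By Fact~\ref{fact:det}, and since $N\ge\log n$, an MIS of $H[W]$ is the output of
a list computation on $H[W]$ with $r=\log^{O(1)}N$ rounds. Lemma~\ref{lem:gather}
with $b=N$ performs it with load $\tO(d^{15})$ in $O(\log\log N)$ MPC rounds.
Together with $I$, this set is an MIS of $H$.
\end{proof}

\section{Fast $\beta$-Ruling Set Algorithms}

Let $\delta=\eps/c_0$ for a sufficiently large absolute constant $c_0$. The
algorithm works in stages. A stage that starts with degree bound $2^L$, where
$\delta L\ge\lambda$, uses the parameters
\[
M=\delta L,\qquad R=M^\gamma,\qquad
a_i=\min\big\{R^{2^i-1},\sqrt{M/\lambda}\big\},\qquad
f_i=2^{M/a_i^2}\qquad(0\le i<\beta).
\]
The stage will have load $2^{O(M)}$, and each of its calls to \Sparsify\ will take
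$O(R)$ phases. The definitions give
\begin{equation}\label{eq:par}
a_0=1\le a_i\le Ra_{i-1}^2,\qquad 4\Lambda\le f_i\le2^M,\qquad
\log f_{\beta-1}=\max\{R\sqrt M,\lambda\},
\end{equation}
where the last identity uses $R^{2^\beta-1}=\sqrt M$.

\begin{algo}[$\textsc{RulingSet}(G,\beta)$]\label{alg:rs}
Start with $H=G$ and $L=\log\Delta$. A call to \Sparsify\ with parameter $f_i$
uses phases of $\lceil a_i\rceil$ iterations.
\begin{enumerate}
\item While $\delta L\ge\lambda$, start a new stage. Compute
$U_1=\Sparsify\big(H,2^L,f_1,\lceil L/(2\log f_1)\rceil\big)$, delete
$\Nbr^+(U_1)$ from $H$, and halve $L$.
\item Complete all stages in parallel, each with its own parameters and its own
set $U_1$. For $i=2,\dots,\beta-1$ compute
\[
U_i=\Sparsify\big(G[U_{i-1}],f_{i-1}^2,f_i,
\lceil2\log f_{i-1}/\log f_i\rceil\big).
\]
Then compute an MIS of $G[U_{\beta-1}]$ by Theorem~\ref{thm:mis}, with
$d=f_{\beta-1}^2$ and $\ell=\lceil\sqrt M\,\rceil$.
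\item Compute an MIS of what remains of $H$ by Theorem~\ref{thm:mis}, with $d=2^L$
and $\ell=\lceil\sqrt L\,\rceil$. Return the union of all these independent sets.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Fix a constant $0<\eps<1$. For every integer $\beta\ge2$, a $\beta$-ruling set can
be computed whp with $O(n^\eps)$ memory per machine and $\tO(m+n)$ total memory in
\[
O\Big(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log\Delta+
\sqrt{\log\log n}\cdot\log\log\min\{\Delta,\log n\}\Big)
\]
rounds.
\end{theorem}

\begin{proof}
We may assume $\beta\le n$, so that a union bound covers all calls made by
Algorithm~\ref{alg:rs}.

\emph{Correctness.} By Lemma~\ref{lem:sparsify}(a,b), the degree bound passed to
each call is valid, and every node of $U_{i-1}$ lies in $\Nbr^+(U_i)$. So the
independent set of a stage is contained in its set $U_1$ and comes within distance
$\beta-1$ of every node of $U_1$. It therefore comes within distance $\beta$ of
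every node deleted in that stage. No edge joins $U_1$ to the nodes that remain in
$H$ after the deletion. Hence the union returned in Step 3 is independent, and it
is a $\beta$-ruling set.

\emph{Memory.} In a stage, each call to \Sparsify\ has load
$f_i^{12\lceil a_i\rceil^2}\le2^{48M}$, and the MIS call has load $2^{O(M)}$. For
$c_0$ large, all these loads are at most $2^{\eps L/4}\le n^{\eps/4}$, so they are
admissible. They fall only on nodes marked in the first call of the stage. That
call has $k$ iterations with $f_1^k\le2^{L/2}f_1$, so it marks a given node with
probability at most
\[
2\Lambda f_1^k/2^L\le f_1^2\,2^{-L/2}\le2^{2M-L/2}\le2^{-L/4}.
\]
Since $n2^{-L/4}\ge n^{3/4}$, whp at most $2n2^{-L/4}$ nodes are marked. Thus a
stage uses $\tO(m+n)$ words, and there are $O(\log\log\Delta)$ stages. In Step 3
we have $L<\lambda/\delta$, so the load $2^{O(L)}$ is polylogarithmic in $n$.

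\emph{Rounds.} The first call of a stage has
$\lceil a_1^2/(2\delta\lceil a_1\rceil)\rceil=O(R/\delta)$ phases of $O(\log2R)$
rounds each, because $a_1\le R$. Let $M_0$ and $R_0$ be the parameters of the
first stage. There are at most $1+\log M_0$ stages, and $R$ shrinks by the factor
$2^{-\gamma}\le1-\gamma/2$ from one stage to the next. So Step 1 costs a constant
times
\[
\sum_{\text{stages}}R\,(1+\gamma\log M_0)\le
R_0(1+\log M_0)+\frac{2R_0}{\gamma}\cdot\gamma\log M_0
=O(\log^\gamma\Delta\cdot\log\log\Delta).
\]

In Step 2, the call with parameter $f_i$ has $\lceil2a_i^2/a_{i-1}^2\rceil$
iterations. By \eqref{eq:par} these form $O(R)$ phases of $O(\log M)$ rounds each.
By \eqref{eq:par} and Theorem~\ref{thm:mis}, the MIS call takes
$O((R+\lambda/\sqrt M)\log M)$ rounds. As $M\ge\lambda$, completing a stage takes
\begin{equation}\label{eq:stage}
O\big(\beta R\log M+\sqrt\lambda\log\lambda\big)
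\end{equation}
rounds. This is within the claimed bound, since $M\le\log\Delta$ and a stage is
run only if $\Delta\ge2^\lambda\ge\log n$.

Finally, Step 3 takes $O(\sqrt L\log2L+\log\log\log n)$ rounds, where
$L\le\min\{\log\Delta,\lambda/\delta\}$. This is also within the claimed bound.
\end{proof}

\subsection{The bounds of Kothapalli, Pai, and Pemmaraju}

\begin{corollary}\label{cor:kpp}
Bounds (i) and (ii) of the Introduction hold for every constant $0<\eps<1$ and
every $\beta\ge2$, as does the sharper form of (ii) for $\beta=2$. For $n$ large
in terms of $\eps$, the hidden constant in the round bound of (i) does not depend
on $\eps$.
\end{corollary}

\begin{proof}
Isolated nodes simply join the output, so we may assume $n\le2m$. Since
$\gamma\le1/(2\beta)$, Theorem~\ref{thm:main} gives both forms of (ii). Since
$\sqrt\lambda\log\lambda=O(\log\log n)$, it also gives (i) with a constant that
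depends on $\eps$.

To make this dependence explicit, use the extra memory allowed in (i) to give each
node its own machine. If $\delta\log\Delta<\lambda$, only Step 3 is run, and it
takes $o(\log\log n)$ rounds. Otherwise run a single stage and continue its first
call for $\lceil L/\log f_1\rceil$ iterations, which leaves $H$ empty. Each use of
Fact~\ref{fact:sort} costs $O(1/\eps)$ rounds, so Step 2 costs $1/\eps$ times
\eqref{eq:stage}. The first call has $O(R/\eps)$ phases. Its lists are symmetric,
so each doubling in Lemma~\ref{lem:gather} takes a single round, in which every
node sends its record to the nodes in that record. A phase then costs
$O(1/\eps+\log2R)=O(\log\log n)$ rounds.
\end{proof}

For $\beta\ge\max\{2,\log\log\log\Delta\}$ we have $\log^\gamma\Delta\le2$. So the
$O(\beta\log\log n)$ bound that \cite{KPP20} obtains for such $\beta$ also holds
with near-linear total memory.

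\section{Conclusions and Future Work}

The ruling set bounds of \cite{KPP20} follow from pointer doubling, one sampling
lemma and one supermartingale, together with the two standard facts quoted above.
The gap between their bounds for the two memory settings is not inherent. We have
not improved the exponent $1/6$ for 2-ruling sets, and we leave open whether
$\mathrm{poly}(\log\log n)$ rounds suffice for general graphs in the low-memory
model.

\end{document}
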